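\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{thm}[definition]{Theorem}
\newtheorem{prob}[definition]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\ub}{\mathbf{u}}

\title{\LARGE \bf A Short Proof of the Product Safety Bound for Stochastic
Control Barrier Functions, and Its Degeneracy Beyond Relative Degree One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Meng, Smith and Liu bound from below the probability that a controlled
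diffusion stays safe forever. For a stochastic control barrier function (SCBF)
of relative degree $r$, their bound is a product of $r$ ratios. It assumes that
the barrier function and its generator iterates are initially positive, and
that the control satisfies the barrier constraint at all times. We prove this
theorem for every $r$ using one auxiliary process, the product rule and Fatou's
lemma. The proof also shows that, for $r\ge2$, the hypotheses can hold only
when the product is zero. If the constraint is imposed only inside the safe
set, the bound is false for every $r\ge2$. For that setting, with a compact
safe set and an upper bound on the auxiliary process at its boundary, the same
argument gives a finite-horizon estimate.
\end{abstract}

\section{INTRODUCTION}

A safety-critical controller has to keep the state inside a prescribed set.
Control barrier functions express this requirement as an inequality on the
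input \cite{ames}. When the input is absent from the first derivative of the
barrier function, one differentiates until it appears \cite{nguyen,xiao}.

Under Brownian noise the infinitesimal generator $\Aa$ replaces the time
derivative, and safety is measured by a probability. For first-order conditions
this probability is estimated with the maximal inequality for nonnegative
supermartingales \cite{ville,kushner,prajna}. The authors of \cite{wang2021}
treat a barrier function $h$ of arbitrary relative degree $r$. Their main
result \cite[Theorem III.10]{wang2021} says that, if the functions $\Aa^jh$ are
positive at the initial state $\xi$ and the control maintains $\Aa^rh\ge0$ at
all times, then $h$ stays positive forever with probability at least
\begin{equation}\label{E:product}
\prod_{j=0}^{r-1}\frac{\Aa^jh(\xi)}{\sup\Aa^jh}.
\end{equation}

The only earlier proof we know is the one in \cite{wang2021}, which is repeated
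in \cite{wang2023}. It takes the first-order estimate from \cite{kushner} and
runs a backward recursion through $r$ superlevel sets. Each step conditions on
the event that the entire path stays in the next set, and needs the first-order
estimate under the conditioned measure. Such conditioning generally changes the
law of the driving noise, and this step is not justified there.

\subsection{Contributions}
We replace the recursion by one inequality for one process. No conditioning is
used, and no result of \cite{wang2021} or \cite{kushner} is assumed.
\begin{itemize}
\item We prove the bound \eqref{E:product} for all $r\ge1$ under the
hypotheses above (Theorem \ref{thm}). The proof is short because, for $r\ge2$,
these hypotheses force one of the suprema to be infinite. The theorem is
therefore true, but gives a positive bound only for $r=1$.
\item We show that, for every $r\ge2$, the bound fails if $\Aa^rh\ge0$ is
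required only inside the safe set (Proposition \ref{prop:counter}). So this
natural strengthening of the theorem has no proof.
\item Under the weaker requirement, we give a finite-horizon bound for compact
safe sets in terms of boundary values (Proposition \ref{prop:finite}).
\end{itemize}

The tools are classical. Dynkin's formula with iterated generators and
polynomial time weights is due to Athreya and Kurtz \cite{athreya}, and related
space-time martingales are studied in \cite{barrieu}. Taylor polynomials of
barrier functions are used for deterministic systems in \cite{xu}. For $r=1$,
our argument is the usual proof of the maximal inequality. Brownian motion
served in \cite{so} as a counterexample to a different safety claim, about
zeroing barrier functions. We have not found the degeneracy of
\eqref{E:product}, or the proof based on it, in earlier work.

\subsection*{Notation}
Probability and expectation for the initial state $\xi$ are written $\pp_\xi$
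and $\E^\xi$. We put $s\wedge t=\min\{s,t\}$, $L_gF=\nabla F\cdot g$,
$\inf\emptyset=\infty$ and $a/\infty=0$. Numbered items of \cite{wang2021}
refer to its arXiv version.

\section{Preliminary and Problem Definition}

\subsection{System Description}
Let $W$ be a Brownian motion on a filtered probability space, let
$\X\subseteq\R^n$, and let $\U\subset\R^p$ be compact. A control signal is a
progressively measurable $\U$-valued process $u$. The state
$X=\{X_t\}_{t\ge0}$ is an $\X$-valued strong solution of
\begin{equation}\label{E:sys}
dX_t=(f(X_t)+g(X_t)u(t))\,dt+\sigma(X_t)\,dW_t
\end{equation}
with $X_0=\xi$. The coefficients are locally Lipschitz and grow at most
linearly.

On $C^2$ functions, the generator is
\[
\Aa F=\nabla F\cdot(f+gu)+\tfrac12\operatorname{tr}(\sigma\sigma^T\nabla^2F),
\]
and It\^o's formula gives
\begin{equation}\label{E:ito}
dF(X_t)=\Aa F(X_t,u(t))\,dt+dM^F_t,
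\end{equation}
where $M^F$ is a continuous local martingale. We understand the domain
$\mathcal D(\Aa)$ in the extended sense: it consists of the continuous
functions $F$ for which \eqref{E:ito} holds with some function $\Aa F$. In
particular, it contains every $C^2$ function.

\subsection{Barrier Functions and Control}
The safe set is $\Cc=\{x\in\X:h(x)\ge0\}$. Following \cite{wang2021}, we write
$\Cc^\circ=\{h>0\}$ and $\partial\Cc=\{h=0\}$. The exit time is
\[
\tau=\inf\{t\ge0:h(X_t)\le0\}.
\]

\begin{definition}[SCBF with relative degree $r$]\label{def:scbf}
The function $h$ is an SCBF with relative degree $r\ge1$ if
\[
b_0=h,\qquad b_{j+1}=\Aa b_j\quad(0\le j<r)
\]
defines functions $b_0,\dots,b_{r-1}:\X\to\R$ of the state alone, all in
$\mathcal D(\Aa)$, and the input first appears in $b_r=\Aa^rh$. For
$0\le j<r$ we set
\[
\Cc_j=\{b_j\ge0\},\quad \Cc_j^\circ=\{b_j>0\},\quad
c_j=\sup_{x\in\Cc_j}b_j(x).
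\]
\end{definition}

\begin{remark}
These are the functions and sets of \cite[(21), (22)]{wang2021}. As printed,
\cite[Definition III.9]{wang2021} asks that $\Aa^jh=0$ on $\Cc$ for
$1\le j<r$. For $r\ge2$ this would rule out every initial state considered
below and leave nothing to prove. We read it in the usual way, as the vanishing
of the coefficient of the input.
\end{remark}

\begin{definition}[Conforming signals {\cite[Definition II.9]{wang2021}}]
\label{def:conform}
Let $\upsilon(x)=\{u\in\U:b_r(x,u)\ge0\}$. The set $\ub_\upsilon$ consists of
the control signals with $u(t)\in\upsilon(X_t)$ for all $t\ge0$.
\end{definition}

\subsection{Problem Definition}
\begin{prob}
For $\xi\in\bigcap_{j<r}\Cc_j^\circ$ and $u\in\ub_\upsilon$, estimate
$\pp_\xi[\tau=\infty]$ from below using the numbers $b_j(\xi)$ and $c_j$.
\end{prob}

\section{Safety Estimates via Barrier Functions}

\subsection{A Motivating Example}
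Take the noiseless double integrator $\ddot y=u$ with $h=y$, so that the
constraint is $u\ge0$. Fix $T>0$. The linear prediction $y(t)+(T-t)\dot y(t)$
of the position at time $T$ has derivative $(T-t)u(t)\ge0$ on $[0,T]$.
Comparing its values at the two endpoints gives
\[
y(0)+T\dot y(0)\le y(T).
\]
Thus $y$ cannot be bounded above when $\dot y(0)>0$. The same computation
works, in expectation, for \eqref{E:sys}.

\subsection{The Product Bound}
Let $h$ be an SCBF with relative degree $r$. For $T>0$ and $0\le t\le T$,
define
\begin{equation}\label{E:N}
H_s(x)=\sum_{j=0}^{r-1}\frac{s^j}{j!}\,b_j(x),\qquad N_t=H_{T-t}(X_t).
\end{equation}
Then $N_0=H_T(\xi)$ and $N_T=h(X_T)$.

\begin{prop}\label{prop:key}
Let $\rho\le T$ be a stopping time. Suppose that $u(t)\in\upsilon(X_t)$ for
$t<\rho$, and that $N_t\le K$ for $t\le\rho$, where $K$ is an integrable random
variable. Then
\begin{equation}\label{E:key}
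H_T(\xi)\le\E^\xi[N_\rho].
\end{equation}
\end{prop}

\begin{proof}
By \eqref{E:ito} and the product rule, the drift of $N$ is
\begin{multline*}
\sum_{j=0}^{r-1}\frac{(T-t)^j}{j!}\,b_{j+1}
-\sum_{j=1}^{r-1}\frac{(T-t)^{j-1}}{(j-1)!}\,b_j\\
=\frac{(T-t)^{r-1}}{(r-1)!}\,b_r,
\end{multline*}
which is nonnegative for $t<\rho$. Hence $N_t\ge N_0+M_t$ for $t\le\rho$, where
$M$ is a local martingale with $M_0=0$. If the stopping times $\rho_k$ localize
$M$, then $N_0\le\E^\xi[N_{\rho\wedge\rho_k}]$. Let $k\to\infty$ and apply
Fatou's lemma to $K-N_{\rho\wedge\rho_k}\ge0$.
\end{proof}

The first assertion below is \cite[Theorem III.10]{wang2021}. That theorem also
assumes that $b_r$ is positive at $\xi$, which we do not need.

\begin{thm}\label{thm}
Let $h$ be an SCBF with relative degree $r$, let
$\xi\in\bigcap_{j<r}\Cc_j^\circ$, and let $u\in\ub_\upsilon$. Then
\begin{equation}\label{E:main}
\pp_\xi[X_t\in\Cc^\circ,\ 0\le t<\infty]\ge
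\prod_{j=0}^{r-1}\frac{b_j(\xi)}{c_j}.
\end{equation}
Moreover, if $r\ge2$, then at least one of $c_0,\dots,c_{r-1}$ is infinite, so
the right-hand side is zero.
\end{thm}

\begin{proof}
If some $c_j$ is infinite, \eqref{E:main} is trivial. Suppose that all are
finite. Since $c_j\ge b_j(\xi)>0$ and $b_j<0$ outside $\Cc_j$, we have
$b_j\le c_j$ on all of $\X$. Thus $N_t\le\sum_{j<r}c_jT^j/j!$, and
\eqref{E:key} holds for every $T>0$ and every stopping time $\rho\le T$.

If $r=1$, take $\rho=T\wedge\tau$. Since $h(X_\tau)=0$ when $\tau$ is finite,
\[
h(\xi)\le\E^\xi[h(X_{T\wedge\tau})]\le c_0\,\pp_\xi[\tau>T].
\]
Letting $T\to\infty$ gives \eqref{E:main}.

If $r\ge2$, take $\rho=T$. All terms of $H_T(\xi)$ are positive, so
\begin{equation}\label{E:growth}
T\,b_1(\xi)\le H_T(\xi)\le\E^\xi[h(X_T)]\le c_0.
\end{equation}
This is false for large $T$. Hence the $c_j$ cannot all be finite, which proves
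both assertions.
\end{proof}

\begin{remark}\label{rem:poly}
Suppose that $r\ge2$, that $c_0<\infty$ (for instance, $\Cc$ is compact), and
that $b_1,\dots,b_{r-1}$ grow at most polynomially. Linear growth of the
coefficients and compactness of $\U$ imply
$\E^\xi[\sup_{t\le T}|X_t|^k]<\infty$ for all $k\ge1$ and $T>0$
\cite[Section 2.5]{krylov}. So $N$ has an integrable upper bound, and
\eqref{E:growth} follows again. Consequently $\ub_\upsilon$ is empty for every
$\xi\in\bigcap_{j<r}\Cc_j^\circ$. For such systems, nothing is gained by
redefining $c_j$ as a supremum over $\Cc$.
\end{remark}

\subsection{A Finite-horizon Bound}
Definition \ref{def:conform} constrains the input even after the state has left
$\Cc$, and \eqref{E:growth} relies on this. In practice one may enforce the
constraint only until time $\tau$. Section \ref{sec:counter} shows that
\eqref{E:main} can then fail. The following estimate is valid in that setting.

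\begin{prop}\label{prop:finite}
Let $h$ be an SCBF with relative degree $r$, let $\Cc$ be compact, and let
$\xi\in\Cc^\circ$ and $T>0$. Suppose that $u(t)\in\upsilon(X_t)$ for
$t<T\wedge\tau$. If $m<c_0$ satisfies $H_s(x)\le m$ for all $x\in\partial\Cc$
and $0\le s\le T$, then
\[
\pp_\xi[X_t\in\Cc^\circ,\ 0\le t\le T]\ge\frac{H_T(\xi)-m}{c_0-m}.
\]
\end{prop}

\begin{proof}
Take $\rho=T\wedge\tau$. By compactness of $\Cc$, the process $N$ is bounded by
a constant up to time $\rho$. We have $N_\rho=h(X_T)\le c_0$ on $\{\tau>T\}$
and $N_\rho\le m$ on $\{\tau\le T\}$. Now \eqref{E:key} gives
$H_T(\xi)\le m+(c_0-m)\pp_\xi[\tau>T]$.
\end{proof}

\begin{remark}
For $r=1$ we may take $m=0$, which recovers $h(\xi)/c_0$ on every horizon. For
$r\ge2$, compactness allows $m=O(T)$ as $T\downarrow0$. The bound then tends to
$h(\xi)/c_0$, so it is positive on short horizons. No sign condition on
$b_1(\xi),\dots,b_{r-1}(\xi)$ is needed.
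\end{remark}

\section{Examples}
The two examples below mark the limits of Theorem \ref{thm}. Neither is used in
its proof.

\subsection{Example 1}\label{sec:counter}
Here every input satisfies the barrier constraint throughout the safe set, and
yet the state can be unsafe with probability one.

\begin{prop}\label{prop:counter}
For every $r\ge2$ there exist a system \eqref{E:sys} with smooth coefficients,
a smooth SCBF $h$ with relative degree $r$, and a state $\xi$ such that:
\begin{itemize}
\item[(i)] $\Cc$ is compact and $L_gb_{r-1}$ vanishes nowhere on $\Cc$;
\item[(ii)] $b_r(x,u)>0$ for all $x\in\Cc$ and $u\in\U$;
\item[(iii)] $0<b_j(\xi)\le c_j<\infty$ for $0\le j<r$;
\item[(iv)] $\pp_\xi[\tau=\infty]=0$ under the input $u\equiv0$.
\end{itemize}
\end{prop}

\begin{proof}
Let $q(y)=y^{2r}-(r+1)y^2+r$. Then $q(\pm1)=0$ and, for $|y|\le1$,
\begin{equation}\label{E:q}
yq'(y)\le-2y^2,\qquad q''(y)<4r^2y^2.
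\end{equation}
So $q$ is positive on $(-1,1)$ and changes sign at $\pm1$. Using a cutoff,
choose a smooth function $\varphi$ that equals $q$ near $[-1,1]$, is negative
outside $[-1,1]$, and equals $-1$ for $|y|\ge2$. By \eqref{E:q}, the function
\[
\psi(y)=2r^2y\varphi'(y)+\varphi''(y)
\]
is negative on $[-1,1]$.

For $0<\varepsilon\le1/2$, put $\U=[-\varepsilon,\varepsilon]$ and
$\X=\R\times\U^{r-1}$. Write the state as $(y,z_1,\dots,z_{r-1})$, set
$z_r:=u$, and consider
\begin{align*}
dy&=2r^2yz_1\,dt+\sqrt{2(1+z_1)}\,dW,\\
dz_i&=(z_{i+1}-z_i)\,dt,\qquad 1\le i<r.
\end{align*}
Each $z_i(t)$ is a weighted average of $z_i(0)$ and past values of $z_{i+1}$,
so $\X$ is invariant under every control signal. The coefficients are smooth
and of linear growth on $\X$. Let $h=\varphi(y)$, so that
$\Cc=[-1,1]\times\U^{r-1}$.

We have $b_1=z_1\psi(y)+\varphi''(y)$ and, by induction,
\[
b_j=z_j\psi(y)+R_j(y,z_1,\dots,z_{j-1}),\qquad 1\le j\le r,
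\]
with $R_j$ smooth and independent of $\varepsilon$. Hence the relative degree
is $r$ and $L_gb_{r-1}=\psi$, which proves (i). Each $b_j$ is constant on
$\{|y|\ge2\}$, and so is bounded.

When $z_1=\dots=z_r=0$, the generator reduces to $\partial_y^2$. At such points
$b_j=\varphi^{(2j)}(y)$, and in particular $b_r=(2r)!$ if $|y|\le1$. By uniform
continuity, (ii) holds once $\varepsilon$ is small enough.

Since $q''(1)=4r^2-4r-2>0$, there is $y_0\in(0,1)$ with $q''(y_0)>0$. Also
$q(y_0)>0$, and $q^{(2j)}(y_0)>0$ for $2\le j\le r$. Thus (iii) holds at
$\xi=(y_0,0,\dots,0)$.

Under $u\equiv0$, all the $z_i$ stay at zero and $y(t)=y_0+\sqrt2\,W_t$. This
process leaves $(-1,1)$ almost surely, which proves (iv).
\end{proof}

In this example the left-hand side of \eqref{E:main} is zero and the right-hand
side is positive. Taking the suprema $c_j$ over $\Cc$ could only increase the
right-hand side.

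\subsection{Example 2}
The differential drive robot of \cite[Section IV-B]{wang2021} has state
$(x,y,\vartheta)\in\R^3$ and dynamics
\begin{gather*}
dx=2\cos\vartheta\,dt+\sigma_1dW^1,\quad
dy=2\sin\vartheta\,dt+\sigma_2dW^2,\\
d\vartheta=u\,dt.
\end{gather*}
For $h=9-x^2-y^2$ we have $r=2$ and
\[
b_1=-4(x\cos\vartheta+y\sin\vartheta)-\sigma_1^2-\sigma_2^2.
\]
Thus $c_0=9$ and $c_1=\infty$, and the product in \eqref{E:main} is zero. By
Remark \ref{rem:poly}, no control signal maintains $\Aa^2h\ge0$ for all time
from a state with $h>0$ and $b_1>0$. This is consistent with the simulations in
\cite{wang2021}, since simulated trajectories have finite length.

\section{Conclusion}
The product bound of \cite{wang2021} follows from the nonnegative drift of the
single process \eqref{E:N}. Stopping this process at the exit time settles
relative degree one. For higher relative degree, running it to a fixed time
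shows that positive initial values and a constraint enforced at all times force
the product to be zero. If the constraint is enforced only inside a compact
safe set, the product bound can fail, and Proposition \ref{prop:finite} gives a
finite-horizon substitute. We do not claim that this substitute is sharp.
Finding the best such estimate is a natural next question.

\end{document}
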